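# The Exact Approximation Threshold of Sparse Input Selection for Maximal Reachability of Singular Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Consider a regular, possibly singular, linear system with rational coefficients, $l$ inputs, and a budget on the number of nonzero entries of the input matrix. This paper determines how closely the largest reachable dimension can be approximated in polynomial time. Let $l\gamma_l(c)$ be the expected matching number of a random $l\times l$ bipartite graph with edge probability $1-e^{-c/l}$. Firstly, for fixed $l$, $c$ and $\varepsilon>0$, it is NP-hard to make more than a fraction $\gamma_l(c)+\varepsilon$ of the state dimensions reachable with $ck$ entries, even when $k$ entries suffice for complete controllability. Secondly, although the reachable dimension is not submodular in the entries, it has a concave relaxation for every Jordan structure. Thirdly, a randomized polynomial-time algorithm using $ck$ entries attains a fraction $\gamma_l(c)-\varepsilon$ of the optimum for $k$ entries. Hence, unless NP $\subseteq$ BPP, the threshold at equal budgets is exactly $\gamma_l(1)$. It is about $0.632$, $0.575$ and $0.561$ for one, two and three inputs, and tends to the Karp–Sipser constant $0.544\ldots$. Worst-case bounds for the simple greedy algorithm are also obtained.

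**INDEX TERMS** Approximation algorithms, computational complexity, controllability, random matchings, singular systems.

## I. INTRODUCTION

Actuating a large system consumes two resources: independent inputs, and links from inputs to states. When each actuated state may have its own input, the selection problem is well understood. The dimension of the reachable subspace is then submodular [1]. A greedy algorithm therefore attains a fraction $1-1/e$ of the optimum for a given budget [2], and achieves controllability with a logarithmic overhead [3].

This theory breaks down when the number of inputs is limited and eigenvalues are repeated. Zhang and Zhou [4] showed that the reachable dimension is not submodular in the links. Zhang and Zhang [5] studied singular systems and found that their performance function even has submodularity ratio zero. They gave an $O(l_{\max}\log n)$-approximation for the sparsest input matrix ensuring controllability, where $l_{\max}$ is the least feasible number of inputs. They also asked for a nontrivial bound on the simple greedy algorithm.

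These results do not say whether the loss of submodularity obstructs only the usual analysis or computation itself. This paper shows that it obstructs computation, and determines by exactly how much, for every number of inputs and every ratio of budgets.

*Related Work:* Sparse input selection is surveyed in [6]. Selection among given input columns is treated in [7], and structured descriptor systems in [8], [9]. For one input, maximizing the reachable dimension is a coverage problem [3], and the threshold for maximum coverage is $1-1/e$ [10]. For several inputs, the problem can be written as two-stage submodular maximization (Remark 3), for which [11] gives the ratio $(1-e^{-2})/2\approx0.432$. No tight ratio appears to have been known for any $l\ge2$.

Two earlier ideas are used. Dughmi, Roughgarden and Yan [12] proposed optimizing the expected value of a Poisson rounding directly, and proved concavity for sums of matroid rank functions. Those functions are submodular, so a different proof is needed here. The hardness proof follows the approach of Feige [10], developed for concave coverage in [13], and prescribes eigenvectors as in [3], [5]. The constant $0.544\ldots$ is due to Karp and Sipser [14]. It also occurs in contention resolution for matchings with small edge probabilities [15].

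*Main Contributions:* All results concern regular pencils. Firstly, exceeding the ratio $\gamma_l(c)$ by a constant is proven NP-hard (Theorem 1). Secondly, the expected reachable dimension is shown to be concave when all inputs sample states with the same intensities (Theorem 2). Thirdly, a randomized two-step algorithm attains $\gamma_l(c)$ to any prescribed accuracy, without computing eigenvectors (Theorem 3). Finally, the question of [5] on the simple greedy algorithm is answered (Theorem 4).

Sections II and III contain the formulation and preliminaries. Section IV proves hardness, Section V proves concavity, and Section VI gives the algorithm. Section VII evaluates the threshold and treats the simple greedy algorithm. Section VIII concludes.

*Notations:* $[n]=\{1,\dots,n\}$, $e_i$ is a unit vector, and $\mathbf 1_S$ is the indicator vector of $S$. For a vector $z$, $z(Y)=\sum_{i\in Y}z_i$. The number of nonzero entries of $B$ is $\|B\|_0$. The smallest $F$-invariant complex subspace containing the columns of $B$ is $\langle F|B\rangle$. Expectation is denoted by $\mathbb E$.

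## II. PROBLEM FORMULATION

Consider the system
$$E\dot x(t)=Ax(t)+Bu(t),\tag{1}$$
where $E,A\in\mathbb Q^{n\times n}$, $B\in\mathbb R^{n\times l}$ and $1\le l\le n$. The matrix $E$ may be singular. The pencil is assumed regular, that is, $\det(sE-A)\not\equiv0$. There are then invertible matrices $L,R$ with
$$LER=\mathrm{diag}\{I,E_2\},\quad LAR=\mathrm{diag}\{A_1,I\},\quad LB=\mathrm{col}\{B_1,B_2\},$$
where $E_2$ is nilpotent. By [16], the reachable subspace has dimension
$$d(B)=\dim\langle A_1|B_1\rangle+\dim\langle E_2|B_2\rangle,$$
and (1) is completely controllable (C-controllable) if and only if $d(B)=n$.

**Problem 1:** Given $(E,A)$, $l$ and an integer $k\ge1$, determine
$$\mathrm{OPT}(k)=\max\{d(B):B\in\mathbb R^{n\times l},\ \|B\|_0\le k\}.$$

**Problem 2 [5]:** Given $(E,A)$ and $l$, find a sparsest $B$ with $d(B)=n$.

The main subject of this paper is Problem 1. Its threshold is the following quantity.

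**Definition 1:** For $c\ge0$, form a bipartite graph with $l$ vertices on each side by including every edge independently with probability $1-e^{-c/l}$. Then $\gamma_l(c)$ is the expected size of a maximum matching, divided by $l$.

The function $\gamma_l$ is continuous and nondecreasing.

## III. PRELIMINARIES

### A. PATTERNS

Choose $\sigma\in\{0,\dots,n\}$ such that $\sigma E-A$ is invertible, and put $F=E(\sigma E-A)^{-1}$.

**Lemma 1:** $d(B)=\dim\langle F|B\rangle=\mathrm{rank}[B,FB,\dots,F^{n-1}B]$.

*Proof:* See the appendix. ∎

A *link* is a pair $(i,j)\in[n]\times[l]$, and a *pattern* $P$ is a set of links. We also write $P=(T_1,\dots,T_l)$, where $T_j$ is the set of states linked to input $j$. A *realization* of $P$ is a real matrix that vanishes outside $P$. Let $d(P)$ be the maximum of $d(B)$ over all realizations.

A matrix depending polynomially on parameters has its maximal rank almost everywhere. Hence a realization with independent Gaussian entries attains $d(P)$ almost surely.

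### B. CYCLIC SUBSPACES

Fix an $F$-invariant subspace $W\subseteq\mathbb C^n$. For a vector $b$, let $\mu_b$ be the monic generator of the ideal $\{\mu:\mu(F)b\in W\}$, and put
$$C_b=(W+\langle F|b\rangle)/W\cong\mathbb C[s]/(\mu_b).$$
For an invariant subspace $C\subseteq\mathbb C^n/W$, let $\mathcal J(C)$ be the set of its nonzero invariant subspaces on which $F$ has only one eigenvalue.

**Lemma 2:**

1. $\dim C_b$ is the number of pairs $(\lambda,r)$, $r\ge1$, with $(s-\lambda)^r\mid\mu_b$.
2. If $b$ is a linear combination of $b_1,\dots,b_q$, then $\mu_b$ divides $\mathrm{lcm}(\mu_{b_1},\dots,\mu_{b_q})$.
3. $\dim(C_b\cap C_{b'})=|\mathcal J(C_b)\cap\mathcal J(C_{b'})|$.

*Proof:* The first two statements follow from the definitions. The invariant subspaces of $\mathbb C[s]/(\mu)$ are cyclic. Through their minimal polynomials they correspond bijectively to the monic divisors of $\mu$. Thus $|\mathcal J(C)|=\dim C$ whenever $C$ is cyclic. Apply this to $C=C_b\cap C_{b'}$, for which $\mathcal J(C)=\mathcal J(C_b)\cap\mathcal J(C_{b'})$. ∎

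### C. LABEL COVER

An instance of Label Cover consists of a biregular bipartite graph with sides $V,U$, alphabets $\Sigma,\Gamma$, and a map $\pi_{vu}:\Sigma\to\Gamma$ for each edge. Labelings $\varphi:V\to\Sigma$ and $\psi:U\to\Gamma$ satisfy the edge $vu$ if $\pi_{vu}(\varphi(v))=\psi(u)$.

**Lemma 3 [10], [17], [18]:** For every $\delta>0$ there are fixed alphabets and a polynomial-time map from 3SAT formulas to Label Cover instances with the following property. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a fraction $\delta$ can be satisfied.

## IV. COMPLEXITY ANALYSIS

**Theorem 1:** Fix an integer $l\ge1$, a rational $c>0$, and $\varepsilon>0$. There is a polynomial-time map from 3SAT formulas to triples $(E,A,k)$, with $ck$ an integer, such that:

1. if the formula is satisfiable, then $\mathrm{OPT}(k)=n$;
2. otherwise, $\mathrm{OPT}(ck)\le(\gamma_l(c)+\varepsilon)n$.

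One may require that $E=I$ and $A$ is diagonalizable, or that $A=I$ and $E$ is singular.

The proof uses a way of prescribing modes and a bound on random matchings.

Given $M_1,\dots,M_m\in\{0,1\}^{l\times N}$, put $n=1+N+lm$ and
$$X=\begin{bmatrix}1&0&0\\ \mathbf 1&I_N&0\\ 0&\mathrm{col}\{M_t\}_{t=1}^m&I_{lm}\end{bmatrix},$$
$$H=X^{-1}\,\mathrm{diag}\{0,1,\dots,N,(N+1)I_l,\dots,(N+m)I_l\}\,X.$$
The matrix $H$ is integral, singular and diagonalizable. Call the first state the *hub*, the next $N$ states *candidates*, and the others *private*. Partition the rows of $B$ accordingly as $\mathrm{col}\{b_0,B',B^{(1)},\dots,B^{(m)}\}$.

For both $(E,A)=(I,H)$ and $(E,A)=(H,I)$ we have $d(B)=\dim\langle H|B\rangle$; in the second case take $\sigma=0$ in Lemma 1. Summing over the eigenvalues gives
$$d(B)=\mathrm{rank}\,b_0+\sum_{i=1}^N\mathrm{rank}(b_0+e_i^{T}B')+\sum_{t=1}^m\mathrm{rank}(M_tB'+B^{(t)}).\tag{2}$$

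**Lemma 4:** The function $\gamma_l$ is concave. Moreover, let $h\ge2$, and let $J_1,\dots,J_q$ be sets of right vertices of an initially empty $l\times l$ bipartite graph. Independently for each $a$, with probability $1/h$, join all of $J_a$ to one uniformly random left vertex. The expected matching number is at most
$$l\,\gamma_l\Big(\frac{\sum_a|J_a|}{l(h-1)}\Big).$$

*Proof:* See the appendix. The proof uses Section V, which does not depend on the present section. ∎

*Proof of Theorem 1:* Choose an integer $h\ge2$ such that $c(h+1)$ is an integer and
$$\gamma_l\Big(c\,\frac{h+1}{h-1}\Big)\le\gamma_l(c)+\frac\varepsilon3 .$$
Put $Q=6cl(h+1)/\varepsilon$, and apply Lemma 3 with $\delta=\varepsilon/(6l^2h^2Q^2)$. Identify $[l]$ with $\mathbb Z_l$.

*Construction.* A *slot* is a pair $(j,s)\in\mathbb Z_l\times[h]$. The candidates are the tuples $(j,s,v,b)$ with $(j,s)$ a slot, $v\in V$ and $b\in\Sigma$. Set $k=l(h+1)|V|$.

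A *query* $\omega$ consists of a vertex $u\in U$ and a neighbor $v_{js}$ of $u$ for every slot. It *sees* the candidate $(j,s,v,b)$ if $v=v_{js}$, and then assigns it the *label* $\pi_{vu}(b)$.

A *test* $t$ consists of a query and a pair $(s_a,i_a)\in[h]\times\mathbb Z_l$ for every $a\in\Gamma$. In $M_t$, the column of a seen candidate $(j,s,v,b)$ with label $a$ is $e_{j+i_a}$ if $s=s_a$. All other columns are zero.

List all tests equally often, with enough repetitions that their total number $m$ satisfies
$$1+N+ck\le\varepsilon lm/3.\tag{3}$$
Since $l,h,|\Sigma|,|\Gamma|$ are constants, the system is built in polynomial time.

*Satisfiable case.* Let $\varphi,\psi$ satisfy all edges. Link each candidate $(j,s,v,\varphi(v))$ to input $j$, and link the hub to input $1$, all with value $1$. This uses $lh|V|+1\le k$ entries. The first $N+1$ terms of (2) equal one.

In a test, all linked candidates that are seen have the same label $a=\psi(u)$. Those with nonzero columns are one candidate from each slot $(j,s_a)$. Hence column $j$ of $M_tB'$ is $e_{j+i_a}$, and $M_tB'$ has rank $l$. Thus $d(B)=n$.

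*Unsatisfiable case.* Let $\|B\|_0\le ck$, and call a candidate *used* if its row is nonzero. Choose a test uniformly at random. By biregularity, each $v_{js}$ is uniform on $V$, and these vertices are independent given $u$. Let $L_\omega$ be the number of nonzero entries in the rows of seen candidates. Then
$$\mathbb EL_\omega\le ck/|V|=cl(h+1).\tag{4}$$

Call $\omega$ *bad* if it sees two used candidates in different slots with the same label. By (4), $\Pr(L_\omega>Q)\le\varepsilon/6$.

For a slot $\alpha$, let $\mathcal L_\alpha(v)=\{b:(\alpha,v,b)\text{ is used}\}$. Fix slots $\alpha\ne\beta$. Let $\eta$ be the probability that $\mathcal L_\alpha(v_\alpha)$ and $\mathcal L_\beta(v_\beta)$ both have size at most $Q$ and that their projections to $\Gamma$ intersect.

Choose each $\varphi(v)$ uniformly from $\mathcal L_\alpha(v)$. Choose $\psi(u)$ by taking a uniform neighbor $v'$ of $u$ and projecting a uniform element of $\mathcal L_\beta(v')$. Use arbitrary values when a list is empty. The expected fraction of satisfied edges is at least $\eta/Q^2$, so $\eta\le Q^2\delta$. A union bound over the pairs of slots gives
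$$\Pr(\omega\text{ is bad})\le\varepsilon/6+l^2h^2Q^2\delta=\varepsilon/3.$$

Now condition on a query that is not bad. Let $J_a$ be the set of inputs linked to seen candidates with label $a$. Then $\sum_a|J_a|\le L_\omega$. The used and seen candidates with label $a$ lie in a single slot $(j,s)$. They contribute to $M_tB'$ only if $s_a=s$, which has probability $1/h$, and then only to the uniformly random row $j+i_a$. These choices are independent for different $a$.

The support of $M_tB'$ is therefore contained in the random graph of Lemma 4. The rank of a matrix is at most the matching number of its support. By Lemma 4, (4) and Jensen's inequality,
$$\frac1{lm}\sum_t\mathrm{rank}(M_tB')\le\frac\varepsilon3+\mathbb E\,\gamma_l\Big(\frac{L_\omega}{l(h-1)}\Big)\le\gamma_l(c)+\frac{2\varepsilon}3 .$$
Finally, $\sum_t\mathrm{rank}\,B^{(t)}\le ck$. Equations (2) and (3) give $d(B)\le(\gamma_l(c)+\varepsilon)lm$. ∎

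## V. A CONCAVE RELAXATION OF THE REACHABLE DIMENSION

For $z\in\mathbb R^n_{\ge0}$, let $P_z$ contain each link $(i,j)$ independently with probability $1-e^{-z_i/l}$. Define
$$G(z)=\mathbb E\,d(P_z).$$

**Theorem 2:** For every regular pencil and every $l$, the function $G$ is concave and nondecreasing in each coordinate.

The proof treats each column support as one random object. For real functions $p_1,\dots,p_l$ on the subsets of $[n]$, define the symmetric multilinear form
$$\Psi(p_1,\dots,p_l)=\sum_{T_1,\dots,T_l}p_1(T_1)\cdots p_l(T_l)\,d(T_1,\dots,T_l).$$
A *law* is a probability distribution on the subsets of $[n]$. Write $p\preceq p'$ if, for every $Y\subseteq[n]$, a set drawn from $p'$ is at least as likely to meet $Y$ as a set drawn from $p$.

**Lemma 5:** If $p,p',p_2,\dots,p_l$ are laws and $p\preceq p'$, then
$$\Psi(p,p_2,\dots,p_l)\le\Psi(p',p_2,\dots,p_l).$$

*Proof:* Fix $T_2,\dots,T_l$, draw Gaussian columns on them, and let $W$ be the invariant subspace they generate. By Fubini's theorem, almost every draw has the following property: for every $T$ and almost every $b$ supported on $T$,
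$$d(T,T_2,\dots,T_l)=\dim W+\dim C_b.$$
Fix such a draw, and put $Y_{\lambda,r}=\{i:(s-\lambda)^r\mid\mu_{e_i}\}$.

By Lemma 2(2), the vectors $b$ with $(s-\lambda)^r\nmid\mu_b$ form a subspace. A Gaussian vector on $T$ lies in it with probability one if $T\cap Y_{\lambda,r}=\emptyset$, and with probability zero otherwise. Lemma 2(1) now gives
$$d(T,T_2,\dots,T_l)=\dim W+\#\{(\lambda,r):T\cap Y_{\lambda,r}\ne\emptyset\}.$$
Average first over $T$ and then over $T_2,\dots,T_l$. ∎

**Lemma 6:** Let $l\ge2$. If $\sum_Ty(T)=0$ and $p_3,\dots,p_l$ are laws, then
$$\Psi(y,y,p_3,\dots,p_l)\le0.$$

*Proof:* It suffices to treat fixed sets $T_3,\dots,T_l$. Draw Gaussian columns $b_3,\dots,b_l$ on them, and let $W$ be the invariant subspace they generate. For each $\alpha=(T,i)$ with $T\subseteq[n]$ and $i\in[q]$, draw an independent Gaussian vector $b_\alpha$ on $T$. Put $y_\alpha=y(T)/q$ and $\mathcal J_\alpha=\mathcal J(C_{b_\alpha})$. By Lemma 2(3),
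$$d([b_\alpha,b_\beta,b_3,\dots,b_l])=\dim W+|\mathcal J_\alpha|+|\mathcal J_\beta|-|\mathcal J_\alpha\cap\mathcal J_\beta|.$$
Since $\sum_\alpha y_\alpha=0$,
$$\sum_{\alpha,\beta}y_\alpha y_\beta\,d([b_\alpha,b_\beta,b_3,\dots,b_l])=-\sum_{C\in\bigcup_\alpha\mathcal J_\alpha}\Big(\sum_{\alpha:\,C\in\mathcal J_\alpha}y_\alpha\Big)^2\le0 .$$
Almost surely, every matrix with $\alpha\ne\beta$ attains the value of its pattern. The left side therefore differs from $\sum_{T,T'}y(T)y(T')\,d(T,T',T_3,\dots,T_l)$ only in the terms with $\alpha=\beta$. The difference is at most $n\sum_Ty(T)^2/q$. Let $q\to\infty$. ∎

*Proof of Theorem 2:* Monotonicity holds because adding links cannot decrease $d$.

For a law $p$, put $\Phi(p)=\Psi(p,\dots,p)$. If $l=1$, then $\Phi$ is linear. Otherwise, its second derivative along a segment of laws $p_\tau=p+\tau y$ is $l(l-1)\Psi(y,y,p_\tau,\dots,p_\tau)$. By Lemma 6, $\Phi$ is concave. By Lemma 5, applied to one column at a time, $p\preceq p'$ implies $\Phi(p)\le\Phi(p')$.

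Let $p_z$ be the law of one column of $P_z$, so that $G(z)=\Phi(p_z)$. A set drawn from $p_z$ meets $Y$ with probability $1-e^{-z(Y)/l}$, which is concave in $z$. Thus, for $z=\tau z'+(1-\tau)z''$ with $0\le\tau\le1$,
$$\tau p_{z'}+(1-\tau)p_{z''}\preceq p_z .$$
Consequently,
$$G(z)\ge\Phi\big(\tau p_{z'}+(1-\tau)p_{z''}\big)\ge\tau G(z')+(1-\tau)G(z'').\qquad∎$$

*Remark 1:* It is essential that all inputs share the same intensities. Take $F=0$ and $n=l=2$. Include the link $(1,1)$, omit $(2,2)$, and include the other two independently with probability $1-e^{-\tau}$. The expected dimension is $1+(1-e^{-\tau})^2$, which is strictly convex near $\tau=0$.

## VI. AN OPTIMAL TWO-STEP ALGORITHM FOR PROBLEM 1

The algorithm receives a budget of $K\ge1$ links. We may assume $K\le nl$, since otherwise the full pattern is available. Put
$$\Delta=\{z\in\mathbb R^n_{\ge0}:z([n])=K\},\qquad G^*=\max_{z\in\Delta}G(z).$$

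### A. VALUE OF THE RELAXATION

**Lemma 7:** For every $k\ge1$, $G^*\ge\gamma_l(K/k)\,\mathrm{OPT}(k)$.

*Proof:* Let $B^*$ attain $\mathrm{OPT}(k)$, let $S$ be its set of nonzero rows, and put $c=K/k$. Since $|S|\le k$, monotonicity gives $G^*\ge G(c\mathbf 1_S)$.

Let $\Pi_\lambda$ be the spectral projector onto the generalized eigenspace of $F$ for $\lambda$. Put $d_\lambda(B)=\dim\langle F|\Pi_\lambda B\rangle$, so that $d=\sum_\lambda d_\lambda$. A Gaussian realization maximizes all $d_\lambda$ simultaneously, so the same decomposition holds for patterns. It suffices to prove, for each $\lambda$, that
$$\mathbb E\,d_\lambda(P_{c\mathbf 1_S})\ge\gamma_l(c)\,d_\lambda(B^*).\tag{5}$$

Consider a nonzero column $b$, and let $W$ be generated by the projections of the other columns. The polynomials $\mu_{\Pi_\lambda e_i}$ are all powers of $s-\lambda$. By Lemma 2(2), some $i$ in the support of $b$ satisfies $\deg\mu_{\Pi_\lambda e_i}\ge\deg\mu_{\Pi_\lambda b}$. Replacing $b$ by $e_i$ does not decrease $d_\lambda$.

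Doing this successively for the columns of $B^*$ yields a set $S_\lambda=\{i_1,\dots,i_r\}\subseteq S$ with $r\le l$ and $f(S_\lambda)\ge d_\lambda(B^*)$, where
$$f(J)=\dim\sum_{i\in J}\langle F|\Pi_\lambda e_i\rangle .$$
Put $w_{i_a}=f(\{i_1,\dots,i_a\})-f(\{i_1,\dots,i_{a-1}\})$. Then $w(S_\lambda)=f(S_\lambda)$. Since $f$ is submodular, $f(J)\ge w(J)$ for all $J\subseteq S_\lambda$.

Restrict $P_{c\mathbf 1_S}$ to the rows $S_\lambda$, and add $l-r$ independent dummy rows with the same link probability. The result is the graph of Definition 1. Choose one of its maximum matchings uniformly at random. By symmetry, every row is matched with probability $\gamma_l(c)$.

Let $J$ be the set of matched rows in $S_\lambda$. The pattern has a realization whose nonzero columns are the vectors $e_i$, $i\in J$. Hence $d_\lambda(P_{c\mathbf 1_S})\ge f(J)\ge w(J)$. Taking expectations proves (5). ∎

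### B. ROUNDING WITHIN THE BUDGET

The pattern $P_z$ may exceed the budget. To avoid this, write $K=ql+r$ with $0\le r<l$. For $z\in\Delta$, let each of the first $r$ inputs draw $q+1$ states, and each other input draw $q$ states. All draws are independent with distribution $z/K$. Let $\widehat P_z$ link each input to the states it has drawn. It has at most $K$ links.

**Lemma 8:** $\mathbb E\,d(\widehat P_z)\ge G(z)$.

*Proof:* Let $p^{(a)}$ be the law of the set obtained from $a$ draws. The law $p_z$ arises when $a$ is Poisson with mean $K/l$. The probability of meeting $Y$ in $a$ draws is $1-(1-z(Y)/K)^a$, a concave sequence in $a$. Jensen's inequality for its piecewise linear interpolation gives
$$p_z\preceq\bar p:=(1-r/l)\,p^{(q)}+(r/l)\,p^{(q+1)}.$$
Hence $G(z)\le\Phi(\bar p)$.

Let $\phi(a)$ be the value of $\Psi$ when $a$ arguments equal $p^{(q+1)}$ and the others equal $p^{(q)}$. Lemma 6, with $y=p^{(q+1)}-p^{(q)}$, shows that the second differences of $\phi$ are nonpositive. If $a$ is binomial with parameters $l$ and $r/l$, then
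$$\Phi(\bar p)=\mathbb E\,\phi(a)\le\phi(r)=\mathbb E\,d(\widehat P_z).\qquad∎$$

### C. THE ALGORITHM

**Algorithm 1** (one run)

**Require:** $E$, $A$, $l$, $K$ and $\varepsilon\in(0,1)$.

*Step 1: choose the intensities.*

1. Put $\kappa=\lceil8Kn^2/\varepsilon\rceil$, $\eta=K/(n^2\kappa)$ and $z^1=(K/n)\mathbf 1$.
2. For $t=1,\dots,\kappa^2$: sample $P$ from $P_{z^t}$, set $\xi^t_i=d(P\cup\{(i,1)\})-d(P)$ for all $i$, and let $z^{t+1}$ be the Euclidean projection of $z^t+\eta\xi^t$ onto $\Delta$.
3. Let $\bar z$ be the average of $z^1,\dots,z^{\kappa^2}$.

*Step 2: choose the links.*

4. Sample $\widehat P_{\bar z}$ and return a realization with random integer entries.

**Theorem 3:** Let $(E,A)$ be a regular rational pencil. Among $\lceil2n^2/\varepsilon\rceil$ independent runs of Algorithm 1, keep the matrix $B$ with the largest $d(B)$. Then $\|B\|_0\le K$, and each column has at most $\lceil K/l\rceil$ nonzero entries. With probability at least $1-e^{-n}$,
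$$d(B)\ge\gamma_l(K/k)\,\mathrm{OPT}(k)-\varepsilon\quad\text{for all }k\ge1 .$$
The running time is polynomial in the input length and $1/\varepsilon$, even when $l$ is part of the input.

*Proof:* First suppose that sampling is exact and that $d(P)$ is evaluated and realized exactly. Differentiation and symmetry between the inputs give
$$\frac{\partial G}{\partial z_i}=\frac1l\sum_{j=1}^l\mathbb E\big[d(P_z\cup\{(i,j)\})-d(P_z)\big]=\mathbb E\big[d(P_z\cup\{(i,1)\})-d(P_z)\big].$$
Thus $\mathbb E[\xi^t\mid z^t]=\nabla G(z^t)$, and $\|\xi^t\|^2\le n^3$.

We use the standard projected gradient argument [19]. For a maximizer $z^*$,
$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-2\eta\,(\xi^t)^T(z^*-z^t)+\eta^2n^3 .$$
Sum over $t$, take expectations, and use Theorem 2 and $\|z^1-z^*\|^2\le2K^2$. This yields
$$G^*-\mathbb E\,G(\bar z)\le\frac{K^2}{\eta\kappa^2}+\frac{\eta n^3}2\le\frac{2Kn^2}\kappa\le\frac\varepsilon4 .$$
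By Lemma 8, the expected value of an exact run is at least $G^*-\varepsilon/4$.

The minors of the matrix in Lemma 1 have degree at most $n$ in the entries of $B$. By the Schwartz–Zippel lemma [20], independent uniform entries from $[2^\beta]$ attain $d(P)$ except with probability at most $n2^{-\beta}$. The sampling probabilities can be computed to $\beta$ bits in polynomial time. The iterates are rational and have polynomial bit length, since each projection multiplies a common denominator by at most $n$.

With polynomially many bits, an actual run therefore agrees with an exact run except with probability $\varepsilon/(4n)$. Its expected value is at least $G^*-\varepsilon/2$. As this value lies in $[0,n]$, it is at least $G^*-\varepsilon$ with probability at least $\varepsilon/(2n)$. Repetition and Lemma 7 complete the proof. ∎

**Corollary 1:** Assume NP $\not\subseteq$ BPP, and fix $l\ge1$ and a rational $c>0$. Consider randomized polynomial-time algorithms which, whenever $ck$ is an integer, return with probability at least $2/3$ a matrix satisfying
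$$\|B\|_0\le ck,\qquad d(B)\ge\rho\,\mathrm{OPT}(k).$$
The supremum of the attainable $\rho$ is exactly $\gamma_l(c)$.

*Proof:* Since $\mathrm{OPT}(k)\ge1$, Theorem 3 attains every $\rho<\gamma_l(c)$. An algorithm with $\rho>\gamma_l(c)$ would distinguish the two cases of Theorem 1 for $\varepsilon<\rho-\gamma_l(c)$. ∎

*Remark 2:* Theorem 3 still holds if some states may not be actuated: fix their intensities at zero. It also holds for $\dim\langle A_1|B_1\rangle$, the measure associated with R-controllability. For this, carry out the proofs in the quotient $\mathbb C^n/\ker F^n$.

*Remark 3:* The replacement argument in Lemma 7 shows that $d_\lambda(P)$ is the maximum of a submodular function over the subsets of $P$ with at most one link per input. This is the two-stage form studied in [11].

## VII. NUMERICAL VALUES AND THE SIMPLE GREEDY ALGORITHM

### A. VALUES OF THE THRESHOLD

Directly from Definition 1, $\gamma_1(c)=1-e^{-c}$ and
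$$\gamma_2(c)=\tfrac12\big(1-e^{-2c}+2p^2-p^4\big),\qquad p=1-e^{-c/2}.$$
For $0<c\le e$, the Karp–Sipser formula [14], which also holds for balanced bipartite random graphs [21], gives
$$\lim_{l\to\infty}\gamma_l(c)=2-2\zeta-c\zeta^2,\qquad\text{where }\zeta=e^{-c\zeta}.$$
These formulas, and enumeration of the subgraphs of $K_{3,3}$, give the following values to three decimals.

| Number of inputs $l$ | 1 | 2 | 3 | $l\to\infty$ |
|---|---|---|---|---|
| $\gamma_l(1)$ | 0.632 | 0.575 | 0.561 | 0.544 |

**Proposition 1:** For all $l\ge1$ and $c>0$,
$$1-\frac{\ln(2-e^{-c})}c\le\gamma_l(c)\le1-e^{-c}.$$
The upper bound is strict for $l\ge2$.

*Proof:* See the appendix. ∎

In particular, $\gamma_l(1)>0.51$ for every $l$. For every fixed $l\ge2$, attaining the submodular ratio $1-1/e$ is NP-hard.

### B. THE SIMPLE GREEDY ALGORITHM

Let the rows of $X_\lambda$ form a basis of the left eigenspace of $F$ for $\lambda$. These spaces are the nonzero left null spaces of $E$ and of the matrices $sE-A$. Let $g_\lambda(P)$ be the largest rank of $X_\lambda B$ over realizations of $P$, and put $g=\sum_\lambda g_\lambda$.

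Up to an additive constant, $g$ is the performance function of [5]. It equals $d$ when $F$ is diagonalizable. By the PBH test, $d(B)=n$ exactly when every $X_\lambda B$ has full row rank. The simple greedy algorithm starts from the empty pattern and repeatedly adds a link that increases $g$ the most.

**Theorem 4:**

1. After $t$ steps, the greedy value is at least $\frac t{t+k}\max_{|P|\le k}g(P)$.
2. If Problem 2 is feasible, the algorithm achieves C-controllability with at most $3n^{1/3}$ times the minimum number of links.

With unfavorable tie-breaking, the first bound is asymptotically tight for fixed $t/k$ as $l\to\infty$, and the second is tight up to a constant factor. The examples have $E=I$ and diagonalizable $A$.

*Proof:* Let $P^*$ have at most $k$ links, and let $P$ be the current pattern. Put $g_\lambda^*=g_\lambda(P^*)$, $a_\lambda=\max\{g_\lambda^*-g_\lambda(P),0\}$ and $D=g(P^*)-g(P)$. Suppose $D>0$, and take a generic realization $B$ of $P$.

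At least $a_\lambda$ states $i$ used by $P^*$ have $X_\lambda e_i$ outside the column space of $X_\lambda B$. At least $l-g_\lambda(P)$ inputs $j$ have $e_j^T$ outside its row space. For each such pair, adding $X_\lambda e_ie_j^T$ raises the rank.

Average over all inputs and over the at most $k$ states used by $P^*$. Since $g_\lambda^*\le l$, the greedy gain is at least
$$\frac1{kl}\sum_\lambda a_\lambda\big(l-g_\lambda(P)\big)\ge\frac1k\sum_{a_\lambda>0}\frac{a_\lambda^2}{g^*_\lambda}\ge\frac{D^2}{k\,g(P^*)}.\tag{6}$$
The last step is the Cauchy–Schwarz inequality. As long as $D$ remains positive, $g(P^*)/D$ therefore grows by at least $1/k$ per step. This proves the first statement.

Now let $P^*$ solve Problem 2 with $k$ links. Then $g^*_\lambda\le k$ and $g(P^*)\le n$. By (6), the gain is at least $D/k^2$ and at least $D^2/(kn)$. It is also at least $1$, and hence at least $\sqrt D/k$. Charging each step equally to the units of $D$ that it removes bounds the number of steps by
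$$k\sum_{y\ge1}\min\{y^{-1/2},ny^{-2}\}\le k\int_0^\infty\min\{y^{-1/2},ny^{-2}\}\,dy=3kn^{1/3}.$$
The examples are given in the appendix. ∎

For diagonalizable systems at equal budgets, the worst-case ratio of the simple greedy algorithm is thus $1/2$, which is below every $\gamma_l(1)$.

## VIII. CONCLUSION

For regular systems with $l$ inputs, the polynomial-time trade-off between the number of links and the reachable dimension is given by the random matching curve $\gamma_l$, unless NP $\subseteq$ BPP. Sharing two or more inputs lowers the threshold below the submodular value, while Jordan blocks and singular $E$ cause no further loss. One concavity theorem underlies both the algorithm and the hardness proof. The algorithm is randomized and its running time is a polynomial of high degree. Faster or deterministic versions, and costs that depend on the individual link, are not treated here.

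## APPENDIX: SOME TECHNICAL PROOFS

*Proof of Lemma 1:* We have $LFL^{-1}=\mathrm{diag}\{F_1,F_2\}$, where $F_1=(\sigma I-A_1)^{-1}$ is invertible and $F_2=E_2(\sigma E_2-I)^{-1}$ is nilpotent. Their spectra are disjoint, so
$$L\langle F|B\rangle=\langle F_1|B_1\rangle\oplus\langle F_2|B_2\rangle.$$
Conversely, $A_1=\sigma I-F_1^{-1}$ and $E_2=F_2(\sigma F_2-I)^{-1}$. The inverse of a matrix is a polynomial in that matrix. Hence $F_1$ and $A_1$ have the same invariant subspaces, as do $F_2$ and $E_2$. ∎

*Proof of Lemma 4:* Apply Section V to the system with $n=l$, $E=0$ and $A=I$. Here $F=0$, so $d(P)$ is the matching number of $P$ and $G(c\mathbf 1)=l\gamma_l(c)$. Theorem 2 shows that $\gamma_l$ is concave.

Put $\theta=1/(h-1)$. Instead of joining $J_a$ once with probability $1/h$, join it to a Poisson$(\theta)$ number of independent uniform left vertices. Since $1-e^{-\theta}\ge1/h$, the new graph can be coupled to contain the old one.

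By Poisson splitting, the neighborhoods of the $l$ left vertices are now independent with a common law $p$. Such a neighborhood meets $Y$ with probability
$$1-\exp\Big(-\frac\theta l\,\#\{a:J_a\cap Y\ne\emptyset\}\Big)\le1-e^{-z(Y)/l},$$
where $z_j=\theta\,\#\{a:j\in J_a\}$. Thus $p\preceq p_z$.

Regard these neighborhoods as the columns of a pattern. The expected matching number is then $\Phi(p)\le G(z)$. Since $G$ is concave and invariant under permutations of the coordinates, $G(z)\le l\gamma_l(z([l])/l)$. ∎

*Proof of Proposition 1:* The matching number is at most the number of nonisolated left vertices, whose mean is $l(1-e^{-c})$. For $l\ge2$, the inequality is strict with positive probability.

For the lower bound, process the right vertices in order, and match each to an unmatched neighbor if one exists. The large-$l$ behavior of this procedure is studied in [22]. Let $U_j$ be the number of unmatched left vertices after $j$ steps, and put $\theta=c/l$. The next step succeeds with probability $1-e^{-\theta U_j}$, so
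$$\mathbb E\big[e^{\theta U_{j+1}}-1\mid U_j\big]=e^{-\theta}\big(e^{\theta U_j}-1\big).$$
Since $U_0=l$, we get $\mathbb Ee^{\theta U_l}=2-e^{-c}$. Jensen's inequality gives $\mathbb EU_l\le(l/c)\ln(2-e^{-c})$. ∎

*Tightness in Theorem 4(1):* Use the system $(I,H)$ of Section IV, for which $g=d$ is given by (2). Put $k=l^3$ and $q_r=\lfloor l^3/(l-r)^2\rfloor$ for $0\le r<l$. The candidates are *good states* $(j,s)\in\mathbb Z_l\times[l^2]$ and *decoys* $(r,j,i)$ with $0\le r<l$, $j\in\mathbb Z_l$ and $i\in[q_r]$.

Take one block $M_t$ for each tuple $(s,\alpha,\beta,i_0,\dots,i_{l-1})$, where $s\in[l^2]$, $\alpha,\beta\in\mathbb Z_l$ and $i_r\in[q_r]$. In it, the column of $(j,s)$ is $e_j$ for every $j$, the column of $(r,\beta+r,i_r)$ is $e_{\alpha+r}$ for every $r$, and all other columns vanish. Repeat all blocks equally often, so that $m\ge l^4(N+1)$. Linking each good state $(j,s)$ to input $j$ uses $k$ links and gives $g\ge lm$.

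We claim that the greedy algorithm may instead link each decoy $(r,j,i)$ to input $j$, in order of increasing $r$. During phase $r$, the nonzero entries of $M_tB'$ are at the positions $(\alpha+r',\beta+r')$ for all $r'<r$, and possibly for $r'=r$. The next prescribed link gains $1+m/(lq_r)$, and no other link gains more:

- A link at an unused decoy of level $r'\ge r$ gains at most $1+m/(lq_{r'})$.
- A link at a used decoy gains nothing.
- A link at a good state gains at most $1+(m/l^2)(1-r/l)^2$.
- A link at the hub or at a private state gains at most $N+1$.

Fix $\rho\in(0,1)$. As $l\to\infty$, the first $\lceil\rho l\rceil$ phases take
$$l\sum_{r<\lceil\rho l\rceil}q_r=\Big(\frac\rho{1-\rho}+o(1)\Big)k$$
steps. They end with $g\le\lceil\rho l\rceil m+N+1=(\rho+o(1))lm$. Taking $\rho$ slightly above $t/(t+k)$ proves tightness. ∎

*Tightness in Theorem 4(2):* Use $(I,H)$ with $l\ge3$ and candidates $w_1,\dots,w_l,v_1,\dots,v_l$. Take one block for each $(a,j)\in[l]^2$. In it, the column of $w_i$ is $e_i$ for $i\ne j$, the column of $v_a$ is $e_j$, and all other columns vanish. Thus $n=l^3+2l+1$.

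Consider one hub link, all links $(w_i,i)$ and $(v_a,1)$, and the links $(w_i,i+1)$ for $i<l$. In block $(a,j)$, match $v_a$ to input $1$, $w_i$ to $i+1$ for $i<j$, and $w_i$ to $i$ for $i>j$. This shows that these $3l$ links give C-controllability.

The greedy algorithm may first take the links $(w_i,i)$, each with the maximal gain $l(l-1)+1$, and then a hub link. The matrix of block $(a,j)$ is now diagonal, with only the entry $(j,j)$ missing. Its rank can be raised only by linking input $j$ to $v_a$ or to the $j$th private state of that block. Every link therefore gains at most one. The algorithm may complete the blocks one at a time through their private states, which leaves the other blocks unchanged. It then uses $l^2+l+1$ links, and its ratio exceeds $l/3=\Omega(n^{1/3})$. ∎

## REFERENCES

[1] T. H. Summers, F. L. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," *IEEE Trans. Control Netw. Syst.*, vol. 3, no. 1, pp. 91–101, 2016.

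[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[3] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, pp. 249–258, 2014.

[4] Y. Zhang and T. Zhou, "Input matrix construction and approximation using a graphic approach," arXiv:1806.03475, 2018.

[5] Y. Zhang and W. Zhang, "Sparsest input selection for controllability of singular systems via a two-step greedy algorithm," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2019.2963541.

[6] L. Ballotta *et al.*, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[7] L. Ballotta and G. Joseph, "Minimal actuator selection for linear time invariant systems," arXiv:2601.08338, 2026.

[8] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Input selection for performance and controllability of structured linear descriptor systems," *SIAM J. Control Optim.*, vol. 55, no. 1, pp. 457–485, 2017.

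[9] S. Terasaki and K. Sato, "Minimal controllability problems on linear structural descriptor systems," arXiv:2011.04159, 2020.

[10] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[11] S. Stan, M. Zadimoghaddam, A. Krause, and A. Karbasi, "Probabilistic submodular maximization in sub-linear time," in *Proc. ICML*, 2017.

[12] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proc. STOC*, 2011.

[13] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

[14] R. M. Karp and M. Sipser, "Maximum matchings in sparse random graphs," in *Proc. FOCS*, 1981, pp. 364–375.

[15] P. Nuti and J. Vondrák, "Towards an optimal contention resolution scheme for matchings," in *Proc. IPCO*, 2023.

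[16] E. Yip and R. Sincovec, "Solvability, controllability, and observability of continuous descriptor systems," *IEEE Trans. Automat. Control*, vol. 26, no. 3, pp. 702–707, 1981.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[20] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, no. 4, pp. 701–717, 1980.

[21] C. Bordenave, M. Lelarge, and J. Salez, "Matchings on infinite graphs," *Probab. Theory Relat. Fields*, vol. 157, pp. 183–208, 2013.

[22] A. Mastin and P. Jaillet, "Greedy online bipartite matching on random graphs," arXiv preprint, 2013.
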